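# Sequential Feature Selection for Generalized Linear Models with Ultra-High Dimensional Spatial Data and No Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies exact feature selection in generalized linear models whose features are observed at known sites in $\mathbb R^d$. Their covariance is unknown and may be singular. We assume that separated regions can cancel one another only through a limited number of directions, which covers finite-range lattice fields, Matérn fields, state space models, latent factors and their sums. Rules that score one feature at a time fail in this class. We instead build a Lasso-type penalty sequentially from the covariates. With $s$ relevant features among $p$, the procedure runs in polynomial time and is selection consistent from a sample of size polynomial in $s$ and $\ln p$. In ultra-high dimension, the signal strength it requires is optimal over the class, including the constant.

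**Keywords** Collinearity, extended BIC, generalized linear model, random field, sequential Lasso, variable selection.

## 1 Introduction

Features recorded along a chromosome or over an image far outnumber the subjects, and neighboring features are often almost linearly dependent. Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)$, with $x\in\mathbb R^p$. In a generalized linear model (GLM),

$$f(y\mid x)\propto\exp[y\theta-b(\theta)],\qquad \theta=x^{\mathrm T}\beta^*. \tag{1}$$

The goals are to predict $\theta$ and to identify $T_0=\{j:\beta_j^*\ne0\}$, where $|T_0|\le s$. Write $\Sigma=Exx^{\mathrm T}$, and let $H=E[b''(\theta)xx^{\mathrm T}]$ be the Fisher information.

Sure independence screening [1], forward regression [2] and the sequential Lasso [3] score candidate features one at a time. Zhang, Wang, Zhang and Zhang [4] extended the sequential Lasso to GLMs, with the aim of handling jointly acting, strongly correlated features. Their ISLasso leaves selected features unpenalized, ranks the others by a Newton step, and stops by the extended BIC (EBIC) [5]. Their theory assumes eigenvalue bounds and that a relevant feature has the best score at every step. Other analyses of greedy likelihood methods [6, 7] drop the second assumption but keep conditions of the first kind.

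Results for ill-conditioned designs use special structure, such as a known sparsifying filter [8] or pervasive factors [9]. The closest are those of Kelner, Koehler, Meka and Rohatgi on prediction in Gaussian linear models. They treat a known Markov graph of small treewidth [10], a known covariance with few outlying eigenvalues [11], and an unknown covariance with few latent factors or outlying eigenvalues [12].

The independent, banded and equicorrelated designs simulated in [4] share a property unrelated to conditioning: different stretches of features interact through only a few linear combinations. We show that a much weaker property suffices, in any spatial dimension. It is required only of regions separated by a gap, and the number of combinations may grow polynomially as the gap narrows. When $\ln n=o(\ln p)$, our procedure recovers $T_0$ provided that, for a fixed $\kappa>0$,

$$\min_{j\in T_0}\frac{n\beta_j^{*2}}{(H^{-1})_{jj}}\ge(2+\kappa)\ln p. \tag{2}$$

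Theorem 3.6 uses a regularized inverse, so $H$ may also be singular. The required sample size does not involve the eigenvalues of $\Sigma$, and it involves $\|\beta^*\|$ only through a logarithm. The class includes designs of treewidth at least of order $\sqrt p$. We know of no earlier polynomial-time guarantee for this class, even for prediction in the linear model. In the two settings of [12], we also reduce the prediction error from $s^2\ln p/n$ and $s^4\ln p/n$ to $s\ln^3p/n$.

Several ingredients have earlier sources. Multiscale preconditioning appears in [10], and a diagonal penalty learned from the covariates in [12]. Low-rank interaction between separated regions underlies hierarchical matrices [13]. We also use randomly shifted grids [14], successive halving of a ridge term [15], the semidefinite relaxation for sparse principal components [16], the determinant argument of optimal design [17], and debiasing [18, 19]. The main new step is Theorem 3.4, which learns a suitable penalty although $\Sigma$ itself cannot be estimated.

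Section 2 describes the procedure and Section 3 proves its properties. Section 4 verifies the conditions in examples, and Section 5 concludes.

## 2 Feature Screening Procedure

We first show why a new procedure is needed. Call a rule *one-at-a-time* if at each step it adds the feature maximizing a score $\psi(Y,X_T,X_j)$, with ties broken at random. Here $X_T$ lists the columns already selected. In the linear model, the rules of [1–4] have this form when they admit one feature per step.

**Proposition 2.1** *Let $\xi,\zeta,e,x_3,\dots,x_p$ be independent $N(0,1)$ variables. Put $x_1=(1-n^{-2})^{1/2}\xi+\zeta/n$, $x_2=(1-n^{-2})^{1/2}\xi-\zeta/n$ and $y=n(x_1-x_2)/2+e$. A one-at-a-time rule selects a relevant feature within $n$ steps with probability at most $2n/(p-1)+n^{-1/2}$.*

*Proof* Break ties by a random priority order. If feature 1 enters before feature 2, it also enters in the run with feature 2 deleted. The correlation of $x_1$ and $y$ is $1/(\sqrt2n)$. By Pinsker's inequality, the data for that run are within total variation $1/(2\sqrt n)$ of data in which $x_1$ is independent of everything else. The $p-1$ features are then exchangeable, so feature 1 enters with probability at most $n/(p-1)$. The same holds for feature 2. ∎

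In this example the left side of (2) is about $n$, and Condition C2 below holds with $K=r=1$ and $a=0$.

We now fix notation. Feature $j$ has a known site in $[0,p^L]^d$, where $L\ge1$. Distances between sites are taken in the maximum norm and are at least 1. For ordered features, the site is $j$ itself. Constants $C,c>0$ depend only on $d$ and $L$.

We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^{\mathrm T}Av$, and $\operatorname{dist}_A$ for the corresponding distance. The vector $v_I$ is $v$ with the coordinates outside $I$ set to zero, and $\mathbb R^I$ is the space of such vectors.

The procedure takes as input $s$, a bound $R\ge\max(1,\|\beta^*\|)$, and the parameters $K,r,a$ of Condition C2. Set

$$h=\lceil L\log_2p\rceil+3,\qquad \eta_0=\frac1{dsh^2},\qquad \bar r=\lfloor r\eta_0^{-a}\rfloor+1,$$

$$\omega=\bar r+\ln p,\qquad \tau=\lceil\log_2(4nR^2)\rceil,\qquad \rho=2^{-\tau/2}.$$

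Split the sample into three parts of sizes $n_0$, $n_0$ and $n_1=n-2n_0$, where $n/\ln n\le n_0\le n/3$.

**Step 0 (Thinning)** Shift the nested grids of mesh $2^\ell$, $0\le\ell\le h-2$, by a common vector drawn uniformly from $[0,2^{h-2}]^d$. Discard each feature whose site, for some $\ell$, lies within $\eta_02^{\ell-1}$ of a hyperplane of the grid of mesh $2^\ell$.

A *block of level $\ell$* is the set of retained features in one cell of that grid, if it is nonempty. The *root*, of level $h-1$, consists of all retained features. Blocks of different levels are regarded as distinct. They form a tree with at most $ph$ nodes, at most $2^d$ children per node, and singleton leaves. Write $J\le I$ if $J$ is $I$ or a descendant of $I$.

**Proposition 2.2** *Step 0 retains all of $T_0$ with probability at least $1-1/h$. The blocks of level $\ell\le h-2$ lie in cubes of side at most $2^\ell$ with mutual distances at least $\eta_02^\ell$.*

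*Proof* For each level and coordinate, a given site is discarded with probability $\eta_0$. The union bound gives $sdh\eta_0=1/h$. The second assertion holds by construction. ∎

From now on, vectors are indexed by the retained features. In [3, 4], leaving the selected features unpenalized amounts to projecting them out. We let each block project out its own directions, and we find these directions by adding noise to the covariates and then removing it gradually.

**Step 1 (General iteration step)** Put $A_{0,I}v=hv_I$ for leaves and $A_{0,I}=0$ for other blocks. Once the matrices up to stage $t$ are available, define

$$Q_t(v)=\sum_I\|A_{t,I}v\|,\qquad N_t(v)=\sum_{u=0}^t4^{u-t}Q_u(v)=\sum_\alpha\|\bar A_\alpha v\|,$$

where $\alpha=(u,I)$ and $\bar A_\alpha=4^{u-t}A_{u,I}$. Define also the convex set

$$\mathcal K_t=\Big\{\sum_{\alpha,\alpha'}\bar A_\alpha^{\mathrm T}\Xi_{\alpha\alpha'}\bar A_{\alpha'}:\ \Xi_{\alpha'\alpha}=\Xi_{\alpha\alpha'}^{\mathrm T},\ \|\Xi_{\alpha\alpha'}\|_F\le1\Big\}.$$

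Every $G\in\mathcal K_t$ satisfies $|v^{\mathrm T}Gv|\le N_t(v)^2$.

For $t=1,\dots,\tau$, take $m=\lfloor n_0/\tau\rfloor$ unused covariate vectors from the first part. Add independent $N(0,2^{-t}\mathrm{Id})$ noise to each, divide by $\sqrt m$, and use the results as the rows of $X_t$. Minimize $\vartheta\ge0$ over $G_\ell\in\vartheta\mathcal K_{t-1}$ and $m\times m$ matrices $\Pi_I$, subject to

$$0\preceq\Pi_I\preceq\mathrm{Id},\qquad \operatorname{tr}\Pi_I\le\bar r,\qquad \Pi_{\rm root}=0,$$

$$\sum_{I\text{ of level }\ell}(X_tv_I)^{\mathrm T}(\mathrm{Id}-\Pi_I)X_tv_I\le3K\|X_tv\|^2+v^{\mathrm T}G_\ell v\quad\text{for all }v,\ell. \tag{3}$$

This is a semidefinite program, since (3) consists of $h$ linear matrix inequalities. Put $A_{t,I}v=(\mathrm{Id}-\Pi_I)^{1/2}X_tv_I$. The final penalty is the norm

$$P(v)=\sum_{t=0}^\tau2^{t-\tau}Q_t(v),$$

and $P^*$ denotes its dual norm.

**Step 2 (Penalized likelihood)** On the second part, with $\lambda=C_1\sqrt{\omega/n_0}$, compute

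$$\widehat\beta\in\arg\max_{\|\beta\|\le R}\Big\{\frac1{n_0}\sum_i[y_ix_i^{\mathrm T}\beta-b(x_i^{\mathrm T}\beta)]-\lambda P(\beta)\Big\}.$$

**Step 3 (Newton step)** On the third part, put $w_i=b''(x_i^{\mathrm T}\widehat\beta)$. Let $e_j$ be the $j$th unit vector. For each $j$, maximize $c_j$ over $(c_j,q,f)$ subject to

$$P^*\Big(\frac1{n_1}\sum_iq_iw_ix_i-c_je_j-f\Big)\le C_2\sqrt{\frac\omega n},\quad \|f\|\le\rho,\quad \frac1{n_1}\sum_iw_iq_i^2\le1,\quad \max_i|q_i|\le C_2\sqrt\omega. \tag{4}$$

With the solution, set

$$Z_j=\sqrt{n_1}\,c_j\widehat\beta_j+n_1^{-1/2}\sum_iq_i[y_i-b'(x_i^{\mathrm T}\widehat\beta)].$$

**Step 4 (Stopping rule)** Fix $\gamma>1$ and let $t_n^2=\ln n+2\gamma\ln p$. Add features in decreasing order of $|Z_j|$ until the EBIC-type criterion $|T|t_n^2-\sum_{j\in T}Z_j^2$ stops decreasing. The selected set is $\widehat T=\{j:|Z_j|>t_n\}$.

Here $C_1,C_2$ are sufficiently large constants. The computation consists of at most $\tau+1+p$ convex programs of polynomial size, whose solutions we treat as exact.

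## 3 Theoretical Properties

We let $n\to\infty$ with $d$ and $L$ fixed. The quantities $p,s,R,K,r$ may vary with $n$. We use the following conditions.

**C1** $\Sigma_{jj}\le1$ for all $j$, and $\|x^{\mathrm T}v\|_{\psi_2}\le L\|v\|_\Sigma$ for all $v$.

**C2** There are $K\ge1$, $r\ge0$ and $0\le a\le d$ with the following property. Let $D>0$ and $0<\eta\le1$. Let $I_1,I_2,\dots$ be sets of features lying in axis-parallel cubes of side at most $D$ with mutual distances at least $\eta D$. Then there are subspaces $B_k\subset\mathbb R^{I_k}$ of dimension at most $r\eta^{-a}$ such that

$$\sum_k\operatorname{dist}_\Sigma(v_{I_k},B_k)^2\le K\|v\|_\Sigma^2\quad\text{for all }v\text{ supported on }\textstyle\bigcup_kI_k.$$

**C3** $0<b''\le L$ and $|b'''|\le Lb''$. For $|t|\le1$, $\ln E(e^{ty}\mid x)=b(\theta+t)-b(\theta)$. Moreover $H\succeq\Sigma/L$.

**C4** $p\ge n$ and $n_0\ge C_0\tau(Ks+\bar r)^2\omega^2\ln^5p$, for a sufficiently large constant $C_0$.

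Condition C2 says that separated groups cannot cancel once a limited number of directions has been removed from each. These directions are unknown and may be dense. Condition C3 compares $H$ with $\Sigma$ and places no bound on the conditioning of either.

Suppose that $K,r$ are bounded and $\ln R=O(\ln p)$. Up to powers of $\ln p$, Condition C4 then asks for $n\gtrsim s^{2a+2\max(1,a)}$. For $a=0$ this is $s^2$.

Call $M$ a *$k$-residual* of a matrix $A$ if $0\preceq M\preceq A$ and $\operatorname{rank}(A-M)\le k$.

**Lemma 3.1** *If $\dim B\le k$, the quadratic form $\operatorname{dist}_A(\cdot,B)^2$ is a $k$-residual of $A$. Every $k$-residual dominates such a form. If $\Sigma,\Sigma'$ satisfy* C2 *with $(K,r,a)$ and $(K,r',a)$, then $\Sigma+\Sigma'$ satisfies it with $(K,r+r',a)$.*

*Proof* The first assertion is Pythagoras' theorem. For the second, write $A-M=A^{1/2}WA^{1/2}$, where $0\preceq W\preceq\mathrm{Id}$, $\operatorname{rank}W\le k$ and $\operatorname{range}W\subset\operatorname{range}A$. Choose $B$ of dimension at most $k$ with $A^{1/2}B=\operatorname{range}W$. The projection onto this range dominates $W$, so $\operatorname{dist}_A(v,B)^2\le v^{\mathrm T}Mv$. For the third, a $k$-residual of $A$ plus a $k'$-residual of $A'$ is a $(k+k')$-residual of $A+A'$. ∎

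Put $\Sigma_t=\Sigma+2^{-t}\mathrm{Id}$, with norm $\|\cdot\|_t$ and distance $\operatorname{dist}_t$. The identity matrix satisfies C2 with $r=0$. By Lemma 3.1 and Proposition 2.2, there are therefore subspaces $B_{t,I}\subset\mathbb R^I$ of dimension at most $\bar r$ with

$$\sum_{I\text{ of level }\ell}\operatorname{dist}_t(v_I,B_{t,I})^2\le K\|v\|_t^2,\qquad \ell\le h-2. \tag{5}$$

Define $Q_t^I$, $N_t^I$ and $\mathcal K_t^I$ as in Step 1, using only the blocks $J\le I$. The terms from stage 0 make $N_t^I$ a norm on $\mathbb R^I$. We shall prove the following statement by induction on $t$.

**(S$_t$)** There are subspaces $E_I\subset\mathbb R^I$ of dimension at most $4\bar r$, with $E_{\rm root}=\{0\}$, such that

$$\sum_{J\le I}\operatorname{dist}_t(v_J,E_J)\le4N_t^I(v)\quad\text{for all }I,v.$$

**Lemma 3.2** *Under* (S$_t$) *there are subspaces $V_J\subset\mathbb R^J$ of dimension at most $C\bar r$ such that, for all $I$ and $v$,*

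$$v_I=e+\sum_{J\le I}g_J,\qquad e\in E_I,\quad g_J\in V_J,\quad \sum_{J\le I}\|g_J\|_t\le8N_t^I(v).$$

*Proof* Let $v_J^\perp$ be $v_J$ minus its $\Sigma_t$-projection onto $E_J$. Put $g_J=v_J^\perp-\sum_{J'}v_{J'}^\perp$, where the sum is over the children of $J$. For a leaf take $V_J=\mathbb R^J$. For any other block $v_J=\sum_{J'}v_{J'}$, so $g_J$ lies in $V_J=E_J+\sum_{J'}E_{J'}$. The sum of the $g_J$ telescopes to $v_I^\perp$, and each $v_J^\perp$ occurs at most twice. ∎

The next lemma bounds the sampling error in a form that the program (3) can use. Put $\varepsilon=C_3\omega\sqrt{\ln p/m}$ for a large constant $C_3$. Taking $C_0$ large in C4 ensures that

$$\varepsilon\le10^{-4}/[(Ks+\bar r)h^2]. \tag{6}$$

**Lemma 3.3** *Assume* C1 *and* C4. *Condition on everything before stage $t$, and suppose that* (S$_{t-1}$) *holds. Fix a block $I$ and a linear map $W$ of $\mathbb R^I$ with $\|Wv\|_t\le\|v\|_t$. Let $M$ and $\widehat M$ be the matrices of the forms $\|Wv_I\|_t^2$ and $\|X_tWv_I\|^2$. With probability at least $1-p^{-5}$, there are $G_\pm\in\mathcal K_{t-1}^I$ such that*

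$$\pm(\widehat M-M)\preceq M/2+\varepsilon G_\pm.$$

*Proof* Let $\tilde x$ be a perturbed covariate vector of stage $t$, and define $z$ by $z^{\mathrm T}v=\tilde x^{\mathrm T}Wv_I$. For $v\in\mathbb R^I$, Condition C1 gives

$$\|z^{\mathrm T}v\|_{\psi_2}\le C\|v\|_M\le C\|v\|_{t-1}.$$

Let the entries of $\xi$ be an $L^2$-orthonormal basis of $\{z^{\mathrm T}e:e\in E_I\}$. Write $z=\Lambda^{\mathrm T}\xi+z'$, with $\Lambda=E\xi z^{\mathrm T}$. Then $E\xi z'^{\mathrm T}=0$ and $\Lambda^{\mathrm T}\Lambda\preceq M$, and $z'$ annihilates $E_I$ almost surely. Each $z'^{\mathrm T}v$ is a linear function of $z$ with $L^2$ norm at most $\|v\|_M$, so it obeys the same $\psi_2$ bound. Put

$$F=\max_{J\le I}\ \sup\{|z'^{\mathrm T}g|:g\in V_J,\ \|g\|_{t-1}\le1\}.$$

Taking $1/2$-nets of the unit balls shows that $F$ and $\|\xi\|$ have $\psi_2$ norms at most $C\sqrt\omega$.

By Lemma 3.2, $|z'^{\mathrm T}v|\le8F\sum_\alpha\|\bar A_\alpha v\|$ for all $v$, where $\alpha$ runs over the terms of $N_{t-1}^I$. The Hahn–Banach theorem therefore gives

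$$z'=\sum_\alpha\bar A_\alpha^{\mathrm T}\zeta_\alpha,\qquad \max_\alpha\|\zeta_\alpha\|\le8F.$$

We take the solution $(\zeta_\alpha)$ of least Euclidean norm, which is a measurable function of $z$.

Let $\Gamma$, $\Psi_\alpha$ and $\Xi_{\alpha\alpha'}$ be the centered averages of $\xi\xi^{\mathrm T}$, $\xi\zeta_\alpha^{\mathrm T}$ and $\zeta_\alpha\zeta_{\alpha'}^{\mathrm T}$ over the $m$ observations. We use Bernstein's inequality in Hilbert space [20]. If the norms of $m$ independent, identically distributed, centered vectors have $\psi_1$ norm at most $B$, then their average has norm at most $CB(\sqrt{u/m}+u/m)$ with probability at least $1-2e^{-u}$.

Here $B=C\omega$, and there are at most $p^3$ indices $\alpha$. Take $u=C\ln p$. With probability at least $1-p^{-5}$, all the averages have Frobenius norm at most $\varepsilon/2$. Now

$$v^{\mathrm T}(\widehat M-M)v=(\Lambda v)^{\mathrm T}\Gamma\Lambda v+2(\Lambda v)^{\mathrm T}\sum_\alpha\Psi_\alpha\bar A_\alpha v+\sum_{\alpha,\alpha'}(\bar A_\alpha v)^{\mathrm T}\Xi_{\alpha\alpha'}\bar A_{\alpha'}v.$$

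The sum of the first two terms is at most $\|\Lambda v\|^2/2+4\|\sum_\alpha\Psi_\alpha\bar A_\alpha v\|^2$ in absolute value. Hence we may define $G_\pm$ by the coefficient matrices $(\pm\Xi_{\alpha\alpha'}+4\Psi_\alpha^{\mathrm T}\Psi_{\alpha'})/\varepsilon$. Their Frobenius norms are at most $1/2+\varepsilon\le1$. ∎

For a set $T$ of features, let $P_T$ be the part of $P$ contributed by the blocks that meet $T$.

**Theorem 3.4** (The learned penalty) *Assume* C1, C2 *and* C4. *For large $n$, the following hold with probability at least $1-1/p$.*

(i) *There is a set $\mathcal N$ of at most $e^{C\omega}$ vectors $g$ with $\|g\|_\Sigma\le1$ such that $\{v:P(v)\le1\}\subset16\operatorname{conv}\mathcal N$.*

(ii) *For all $v$ and all $T$ with $|T|\le s$,*

$$P_T(v)\le8h\sqrt{Ks}\,(\|v\|_\Sigma+\rho\|v\|)+P(v)/8.$$

*Proof* Statement (S$_0$) holds with all $E_I=\{0\}$, because $\sum_{J\le I}\|v_J\|_0\le\sqrt2h\|v_I\|_1$.

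Suppose that (S$_{t-1}$) holds. Apply Lemma 3.3 to every block with $W=\mathrm{Id}$. Apply it also to every block other than the root, with $W$ equal to the identity minus the $\Sigma_t$-projection onto $B_{t,I}$. Over all stages, the failure probabilities sum to at most $2\tau ph\cdot p^{-5}\le1/p$.

*The program has a small value.* Let $\Pi_I^\circ$ be the projection onto $X_tB_{t,I}$. With the second choice of $W$, we have $\|(\mathrm{Id}-\Pi_I^\circ)X_tv_I\|\le\|X_tWv_I\|$. Different blocks of one level use disjoint sets of indices $\alpha$, so their matrices $G_+$ add up to some $G\in\mathcal K_{t-1}$. By (5), the left side of (3) at $\Pi^\circ$ is at most

$$\tfrac32K\|v\|_t^2+\varepsilon v^{\mathrm T}Gv.$$

Lemma 3.3 at the root gives $\Sigma_t\preceq2X_t^{\mathrm T}X_t+2\varepsilon G_-$. The constraint (3) at the root is trivial. Thus the program is feasible with $\vartheta=4K\varepsilon$. Using the upper bound of Lemma 3.3 at the root, we see that its solution satisfies

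$$\sum_{I\text{ of level }\ell}\|A_{t,I}v\|^2\le5K\|v\|_t^2+7K\varepsilon N_{t-1}(v)^2. \tag{7}$$

*Every solution satisfies* (S$_t$). Fix $I$ and consider the norm

$$\nu(v)=\|A_{t,I}v\|+N_{t-1}^I(v)/(4h)$$

on $\mathbb R^I$. Let $k=4\bar r$. Choose $v_1,\dots,v_k$ in the ball $\{\nu\le1/2\}$ to maximize $\det(\mathrm{Id}+S)$, where $S=\sum_iz_iz_i^{\mathrm T}$ and $z_i=X_tv_i$. The matrix $S(\mathrm{Id}+S)^{-1}$ is dominated by both $\mathrm{Id}$ and $S$. Therefore

$$\sum_iz_i^{\mathrm T}(\mathrm{Id}+S)^{-1}z_i\le\operatorname{tr}\Pi_I+\operatorname{tr}[(\mathrm{Id}-\Pi_I)S]\le\bar r+k/4=k/2.$$

Some term on the left is at most $1/2$. For that index $i$, put $S'=S-z_iz_i^{\mathrm T}$. The Sherman–Morrison formula gives $z_i^{\mathrm T}(\mathrm{Id}+S')^{-1}z_i\le1$.

Let $v$ be any vector in the ball. Replacing $v_i$ by $v$ cannot increase the determinant, so

$$\min_\phi\Big\{\Big\|X_tv-\sum_{j\ne i}\phi_jz_j\Big\|^2+\|\phi\|^2\Big\}=(X_tv)^{\mathrm T}(\mathrm{Id}+S')^{-1}X_tv\le1.$$

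For the minimizer $\phi$, put $v'=v-\sum_{j\ne i}\phi_jv_j$. Then $\|X_tv'\|\le1$ and $\nu(v')\le(1+\sqrt k)/2\le\sqrt k$. Lemma 3.3 and (6) give

$$\|v'\|_t^2\le2\|X_tv'\|^2+2\varepsilon N_{t-1}^I(v')^2\le2+32\varepsilon h^2k\le4.$$

With $E_I=\operatorname{span}(v_1,\dots,v_k)$, it follows that $\operatorname{dist}_t(v,E_I)\le4\nu(v)$ on $\mathbb R^I$. At the root $\Pi_I=0$, so the same bound holds with $v'=v$ and $E_I=\{0\}$. Since $\sum_{J\le I}N_{t-1}^J\le hN_{t-1}^I$,

$$\sum_{J\le I}\operatorname{dist}_t(v_J,E_J)\le4Q_t^I(v)+N_{t-1}^I(v)=4N_t^I(v).$$

This is (S$_t$). Neither the dimension nor the constant has grown, so the induction runs through all $\tau$ stages.

*Conclusion.* For (i), apply Lemma 3.2 at the root with $t=\tau$, and use $N_\tau\le P$. Let $\mathcal N$ consist of zero and $1/2$-nets of the $\|\cdot\|_\tau$ unit balls of the spaces $V_J$.

For (ii), note that at most $s$ blocks of each level meet $T$. By (7) and the Cauchy–Schwarz inequality, for $t\ge1$ these blocks contribute to $Q_t(v)$ at most

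$$h\sqrt s\,\big[\sqrt{5K}\,\|v\|_t+\sqrt{7K\varepsilon}\,N_{t-1}(v)\big].$$

For $t=0$ they contribute at most $h\sqrt s\|v\|_0$. We have $\|v\|_t\le2^{(\tau-t)/2}\|v\|_\tau$ and $\sum_{t=1}^\tau2^{t-\tau}N_{t-1}\le4P$. Summing over $t$ gives

$$P_T(v)\le8h\sqrt{Ks}\,\|v\|_\tau+4h\sqrt{7Ks\varepsilon}\,P(v).$$

The last coefficient is at most $1/8$ by (6). ∎

Part (ii) is a compatibility condition. For the Lasso such a condition is an assumption on the design, whereas here the penalty has been constructed to satisfy it.

**Theorem 3.5** (Prediction) *Under* C1–C4, *with probability tending to one,*

$$\|\widehat\beta-\beta^*\|_\Sigma^2\le C\frac{Ksh^2\omega}{n_0},\qquad P(\widehat\beta-\beta^*)\le CKsh^2\sqrt{\frac\omega{n_0}}.$$

*Proof* Condition on Steps 0 and 1, and suppose that the conclusions of Proposition 2.2 and Theorem 3.4 hold. By C4,

$$\Delta:=Ksh^2\omega/\sqrt{n_0}\le C(\tau\ln p)^{-1/2}\to0. \tag{8}$$

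Put $\theta_i=x_i^{\mathrm T}\beta^*$ and $\mu_i=b'(\theta_i)$. Condition C3 gives

$$\ln E(e^{t(y_i-\mu_i)}\mid x_i)\le\tfrac12b''(\theta_i)t^2e^{L|t|},\qquad |t|\le1. \tag{9}$$

Let $\widehat H$ be the empirical version of $H$ on the second part. With probability $1-O(1/p)$, for all $v$,

$$\max_i|x_i^{\mathrm T}v|\le C\sqrt\omega\,P(v),\qquad |v^{\mathrm T}(\widehat H-H)v|\le C\sqrt{\omega/n_0}\,P(v)^2, \tag{10}$$

$$\Big|\frac1{n_0}\sum_i(y_i-\mu_i)x_i^{\mathrm T}v\Big|\le\lambda P(v)/2. \tag{11}$$

Indeed, by Theorem 3.4(i) it suffices to bound these linear and bilinear forms on $\mathcal N$ and $\mathcal N\times\mathcal N$. For (10), use C1, Bernstein's inequality and a union bound. For (11), condition on the covariates and use Chernoff's bound with (9), which applies because $\omega/\sqrt{n_0}\to0$.

Let $\delta=\widehat\beta-\beta^*$, and choose $c_0$ so that $P(v)\le c_0/\sqrt\omega$ implies $\max_i|x_i^{\mathrm T}v|\le1$. Let $v=u\delta$, where $u\in(0,1]$ is the largest number with $P(v)\le c_0/\sqrt\omega$. By C3 and (10),

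$$\mathcal D:=\frac1{n_0}\sum_i[b(\theta_i+x_i^{\mathrm T}v)-b(\theta_i)-\mu_ix_i^{\mathrm T}v]\ge c\|v\|_\Sigma^2-C\sqrt{\omega/n_0}\,P(v)^2.$$

By concavity, the objective of Step 2 is at least as large at $\beta^*+v$ as at $\beta^*$. The vector $\beta^*$ vanishes on blocks that miss $T_0$, so

$$P(\beta^*+v)-P(\beta^*)\ge P(v)-2P_{T_0}(v).$$

Put $\sigma=\|v\|_\Sigma+n^{-1/2}$, and note that $\rho\|v\|\le2\rho R\le n^{-1/2}$. Then (11) and Theorem 3.4(ii) yield

$$\mathcal D+\lambda P(v)/4\le16\lambda h\sqrt{Ks}\,\sigma.$$

Since $\mathcal D\ge0$, we get $P(v)\le64h\sqrt{Ks}\,\sigma$. Substituting into the lower bound for $\mathcal D$ gives

$$\sigma^2\le C\lambda h\sqrt{Ks}\,\sigma+C\Delta\sigma^2+2/n.$$

Hence $\sigma\le C\lambda h\sqrt{Ks}$ and $P(v)\le C\Delta/\sqrt\omega$. By (8), the latter is less than $c_0/\sqrt\omega$ for large $n$. Thus $u=1$, and both bounds follow. ∎

We now state the main result. Let $\Omega=(H+\rho^2\mathrm{Id})^{-1}$, computed from all $p$ features. If $H$ is invertible, then $\Omega_{jj}\le(H^{-1})_{jj}$.

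**Theorem 3.6** (Selection consistency) *Assume* C1–C4. *Suppose that, for a fixed $\kappa>0$,*

$$\min_{j\in T_0}\frac{\sqrt{n_1}\,|\beta_j^*|}{\sqrt{\Omega_{jj}}}\ge(1+\kappa)\Big(\sqrt{\ln n+2\gamma\ln p}+\sqrt{2\ln s}\Big). \tag{12}$$

*Then $\Pr(\widehat T=T_0)\to1$.*

*Proof* Condition on Steps 0–2, and suppose that the preceding conclusions hold. The first bound in (10) also holds on the third part with probability tending to one. Therefore $\max_i|x_i^{\mathrm T}\delta|\le C\Delta$, and $b''(\theta_i)=(1+o(1))w_i$ uniformly in $i$.

We first bound $c_j$ from below. Let $\widetilde H=E[b''(x^{\mathrm T}\widehat\beta)xx^{\mathrm T}]$, with $\widehat\beta$ held fixed. By C1 and C3,

$$|v^{\mathrm T}(\widetilde H-H)v|\le L^2E[|x^{\mathrm T}\delta|(x^{\mathrm T}v)^2]\le C\|\delta\|_\Sigma\|v\|_H^2=o(1)\|v\|_H^2.$$

Put $\widetilde\Omega=(\widetilde H+\rho^2\mathrm{Id})^{-1}$ on the retained features. Passing to a principal submatrix cannot increase a diagonal entry of the inverse, so $\widetilde\Omega_{jj}\le(1+o(1))\Omega_{jj}$. Let $c^\circ=\widetilde\Omega_{jj}^{-1/2}$ and $v=c^\circ\widetilde\Omega e_j$. Then

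$$\widetilde Hv=c^\circ e_j-\rho^2v,\qquad \|v\|_{\widetilde H}^2+\rho^2\|v\|^2=1.$$

In particular $\|v\|_\Sigma\le C$. Let $\widehat\sigma^2=\max\{1,n_1^{-1}\sum_iw_i(x_i^{\mathrm T}v)^2\}$, and consider

$$c_j=c^\circ/\widehat\sigma,\qquad q_i=x_i^{\mathrm T}v/\widehat\sigma,\qquad f=-\rho^2v/\widehat\sigma.$$

The argument of $P^*$ in (4) becomes $(n_1^{-1}\sum_iw_ix_ix_i^{\mathrm T}-\widetilde H)v/\widehat\sigma$. Apply C1 and Bernstein's inequality, with a union bound over $j$ and $\mathcal N$. With probability tending to one, these choices satisfy (4) for every $j$, and $\widehat\sigma=1+o(1)$ uniformly. The optimal values therefore obey

$$c_j\ge(1-o(1))\Omega_{jj}^{-1/2}. \tag{13}$$

Now take the optimal $(c_j,q,f)$ and put $U_j=n_1^{-1/2}\sum_iq_i(y_i-\mu_i)$. Taylor's formula gives

$$|\mu_i-b'(x_i^{\mathrm T}\widehat\beta)+w_ix_i^{\mathrm T}\delta|\le Cw_i(x_i^{\mathrm T}\delta)^2.$$

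By (4) and the Cauchy–Schwarz inequality,

$$|Z_j-\sqrt{n_1}c_j\beta_j^*-U_j|\le C\sqrt\omega P(\delta)+2\sqrt n\rho R+C\sqrt n\Big[\frac1{n_1}\sum_i(x_i^{\mathrm T}\delta)^4\Big]^{1/2}.$$

The right side does not depend on $j$. Its first term is $O(\Delta)$ and its second is at most 1. By Markov's inequality, its third is

$$O_p(\sqrt n\|\delta\|_\Sigma^2)=O_p(\Delta\sqrt{n/n_0})=o_p(1),$$

using (8) and $n/n_0\le\ln n\le\tau$. So the right side is less than 2 with probability tending to one.

The weights $q_i$ do not depend on the responses in the third part. Conditionally on the covariates, (4) and (9) give, uniformly for $0\le t=O(\sqrt{\ln p})$,

$$\Pr(|U_j|>t)\le2\exp[-(1-o(1))t^2/2].$$

An irrelevant feature is selected only if $|U_j|>t_n-2$. The probability that this happens for some $j$ is at most $2p^{1-\gamma+o(1)}\to0$.

By (12) and (13), for large $n$ a relevant feature is missed only if $|U_j|>(1+\kappa/2)\sqrt{2\ln s}+\kappa t_n/3$. The sum of these probabilities over $T_0$ also tends to zero. ∎

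Suppose that $\ln n=o(\ln p)$. Take $n_0=\lceil n/\ln n\rceil$ and $\gamma$ close to 1. Since $s\le n$, condition (2) then implies (12) with a smaller $\kappa$. The constant 2 in (2) cannot be lowered, even for independent features. Lower bounds of this kind are known (see [21]), and we include a short proof.

**Proposition 3.7** *Let $x\sim N(0,\mathrm{Id})$ and $y\mid x\sim N(\beta_0x_J,1)$, where $J$ is uniform on $\{1,\dots,p\}$. Let $n,p\to\infty$ with $n\beta_0^2=(2-\kappa)\ln p$ and $0<\kappa<2$. Every procedure has $\Pr(\widehat T=\{J\})\to0$.*

*Proof* Let $\mathrm{LR}_j$ be the likelihood ratio of the model $J=j$ against $\beta^*=0$. Under $J=j$, we have $\ln\mathrm{LR}_j=(1-\kappa/2+o_p(1))\ln p$. Hence

$$\Pr\nolimits_j(\widehat T=\{j\})\le p^{1-\kappa/4}\Pr\nolimits_0(\widehat T=\{j\})+o(1),$$

uniformly in $j$. The events are disjoint, so the average over $j$ is at most $p^{-\kappa/4}+o(1)$. ∎

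## 4 Examples

### 4.1 Correlation Structures

**Proposition 4.1** *Condition* C2 *holds in each of the following cases.*

(i) *If $\operatorname{rank}\Sigma_{I,I^c}\le r$ whenever $I$ is the set of features in a cube, it holds with $K=1$ and $a=0$.*

(ii) *If the sites lie in $\mathbb Z^d$ and $\Sigma_{jk}=0$ at distances greater than $q\ge1$, it holds with $K=1$, $r=Cq^d$ and $a=d-1$.*

(iii) *If the features are values of a centered Matérn field, with spectral density proportional to $(\varkappa^2+\|\xi\|^2)^{-\alpha}$ for some $\varkappa>0$ and $\alpha>d/2$, it holds with $a=d$ and with $K,r$ depending only on $\alpha,d$.*

*The condition is unchanged by rescaling individual features. If $\Sigma'$ satisfies it and $\Sigma'\preceq\Sigma\preceq K'\Sigma'$, then $\Sigma$ satisfies it with $K$ replaced by $KK'$.*

*Proof* Let $\mathcal U_k$ consist of the linear combinations of features in $I_k$ that are $L^2$-orthogonal to all the other groups. Its codimension in the span of these features is the rank of the corresponding off-diagonal block of $\Sigma$. The spaces $\mathcal U_k$ are mutually orthogonal, and $x^{\mathrm T}v$ and $x^{\mathrm T}v_{I_k}$ have the same projection onto $\mathcal U_k$. Let $B_k$ represent the orthogonal complement of $\mathcal U_k$ in that span. Bessel's inequality gives C2 with $K=1$, which proves (i).

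In (ii), the rank is zero if $\eta D>q$. Otherwise it is at most the number of sites within distance $q$ of the boundary of the cube and inside it. This number is at most $Cq(D+1)^{d-1}\le Cq^d\eta^{1-d}$.

For (iii), constants may also depend on $\alpha$. Rescale space so that $\varkappa=1$. Up to a constant factor, $\|v\|_\Sigma$ is the norm in the Sobolev space $\mathcal H^{-\alpha}$ of the measure $\mu_v$ that puts mass $v_j$ at site $j$.

For the $k$th cube, choose at most $C\eta^{-d}$ smooth functions $\chi_i$ that sum to 1 on it. Each $\chi_i$ is supported in a cube $O_i$ of side $\eta D/4$ meeting the $k$th cube, and has derivatives of order $j$ bounded by $C(\eta D)^{-j}$. The cubes $O_i$ have bounded overlap. Let $\pi_i$ be the $L^2(O_i)$ projection onto polynomials of degree less than $\lceil\alpha\rceil$, and put

$$\mathcal R_k\varphi=\sum_i\chi_i(\varphi-\pi_i\varphi).$$

The Bramble–Hilbert lemma [22] gives

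$$\|\nabla^j(\varphi-\pi_i\varphi)\|_{L^2(O_i)}\le C(\eta D)^{l-j}\|\nabla^l\varphi\|_{L^2(O_i)},\qquad 0\le j\le l\le\lceil\alpha\rceil.$$

By the Leibniz rule, $\|\nabla^l\mathcal R_k\varphi\|_{L^2}\le C\|\nabla^l\varphi\|_{L^2}$. The supports for different $k$ are disjoint. Thus $(\varphi_k)\mapsto\sum_k\mathcal R_k\varphi_k$ has norm at most $C$ from $\ell^2(\mathcal H^l)$ to $\mathcal H^l$ for $l=0$ and $l=\lceil\alpha\rceil$. By interpolation, the same holds for $l=\alpha$.

The adjoint sends $\mu_v$ to $(\mu_{v_{I_k}}-f_k)_k$. Here $f_k$ lies in the span $\mathcal B_k$ of those polynomials restricted to the cubes $O_i$, which has dimension at most $C\eta^{-d}$. Consequently

$$\sum_k\operatorname{dist}_{\mathcal H^{-\alpha}}(\mu_{v_{I_k}},\mathcal B_k)^2\le C\|\mu_v\|_{\mathcal H^{-\alpha}}^2.$$

Up to the common constant factor, the $k$th term is a $C\eta^{-d}$-residual of $\Sigma_{I_k,I_k}$. Lemma 3.1 proves (iii). The last two assertions follow directly from the definition. ∎

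Case (i) includes factor models. For ordered features it includes moving averages, autoregressions and linear state space models, with arbitrary roots and position-dependent coefficients. By Lemma 3.1, any bounded number of the structures above may be superposed.

These examples go beyond small treewidth. Consider a square lattice on which exactly the nearest neighbors are correlated. Every balanced split cuts at least $c\sqrt p$ edges, and a fixed fraction of them form an induced matching. The cross-covariance therefore has rank at least $c\sqrt p$. A Gaussian graphical model of treewidth $w$, even with hidden vertices, has a balanced split of rank at most $w+1$.

### 4.2 Linear Regression

With standard normal errors, C3 holds with $H=\Sigma$. For bounded $K,r$, with $a=0$ and $n_0=\lfloor n/3\rfloor$, Theorem 3.5 gives prediction error $O(s\ln^3p/n)$. This covers a bounded number of latent factors. It also covers a bounded number of outlying eigenvalues, since $\Sigma$ is then spectrally equivalent to a low-rank perturbation of a multiple of the identity. The corresponding bounds in [12] are $O(s^2\ln p/n)$ and $O(s^4\ln p/n)$.

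For a known Markov graph of bounded treewidth, [10] needs a sample size only nearly linear in $s$, which is better than C4. For the whole class with $a=0$, the factor $s^2$ is probably unavoidable. If sparse principal component analysis with a negative spike is computationally hard, then polynomial-time prediction needs $s^{2-o(1)}$ observations even for low-rank perturbations of the identity [12, 23].

### 4.3 Logistic and Poisson Regression

For logistic regression, $b''\le1/4$ and $|b'''|\le b''$. Suppose that $\|\beta^*\|_\Sigma$ is bounded. By C1 and the Cauchy–Schwarz inequality,

$$v^{\mathrm T}Hv\ge\min_{|t|\le B}b''(t)\,\big[1-C\Pr(|\theta|>B)^{1/2}\big]\|v\|_\Sigma^2.$$

A large constant $B$ gives C3, after enlarging $L$. The Euclidean norm of $\beta^*$ may still be very large.

For Poisson regression, suppose in addition that $\theta\le B'$ almost surely for a constant $B'$. Bounded means are also assumed in [4]. Keep $b(t)=e^t$ for $t\le B'+1$, and continue it with $b''(t)=e^{B'+1}(2-e^{B'+1-t})$. Then C3 holds, and the procedure is run with this $b$.

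## 5 Summary and Conclusions

We have shown that eigenvalue conditions are unnecessary for polynomial-time feature selection in GLMs with spatially organized features satisfying C2. A penalty learned sequentially from the covariates takes their place. A Newton step and an EBIC-type stopping rule then recover the relevant features at the threshold (2).

The constant in (2) is optimal over the class, but we do not claim that it is optimal for each individual design. The sites and bounds on $s,R,K,r$ must be supplied, and the power of $s$ in C4 is probably not optimal when $a>0$. The semidefinite programs are large, and we report no numerical study. A practical implementation remains to be found.
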